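\documentclass[11pt,reqno]{amsart}

\usepackage[left=1in, right=1in, top=1.3in, bottom=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Spectral radii with non-Gaussian entries]{Spectral radii of inhomogeneous non-Hermitian random matrices with non-Gaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give matching upper and lower bounds for the spectral radius of a random matrix with independent centered entries, arbitrary variances and an arbitrary pattern of zeros. The bounds are expressed through the largest Perron root that can be bought with a given budget, and the constants do not depend on the dimension. The upper bound assumes that the moments of the entries grow regularly. The lower bound also assumes a smoothness condition, which cannot be dropped. Uniform weights and symmetric Weibull weights of every shape satisfy both. For independent entries that are symmetric unimodal or rotation invariant, we deduce with no moment assumption that the spectral radius is comparable, in probability and in expectation, to an explicit monotone function of the moduli of the entries.
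\end{abstract}

\maketitle

\section{Introduction}

Let $Z$ be an $n\times n$ random matrix with independent centered entries, and let $S=(s_{ij})$ be the matrix of variances $s_{ij}=\E|Z_{ij}|^2$. In mean-field models the spectral radius $\rho(Z)$ is close to $\sqrt{\rho(S)}$. This is known for i.i.d.\ entries \cite{ge86,bcg} and for variances of order $1/n$ \cite{aek}. The upper bound extends to many sparse models of diverging degree \cite{bbk,hl}, and the lower bound to doubly stochastic profiles with small entries under further assumptions \cite{yh,hs}. For the unweighted Erd\H{o}s--R\'enyi digraph of fixed mean degree $d>1$, the edge of the spectrum was located in \cite{co,cz}.

In general $\sqrt{\rho(S)}$ is not the right answer. H.~Han \cite{hh} showed that on the weighted Erd\H{o}s--R\'enyi digraph of mean degree $d<1$, the spectral radius is decided by the directed cycles, and is either zero or of order one. That argument needs every nontrivial strongly connected component to be a cycle. For general profiles, Y.~Han \cite{yh} proved $\E\rho(Z)\le\sigma+C\sigma_*(\log en)^a$ when the $L^p$ norms of the standardized entries grow at most like $p^a$ with $a\ge1/2$. Here $\sigma^2$ bounds the growth rate of the powers of $S$, and $\sigma_*^2$ is the largest variance. This is sharp in the worst case, but not for a given matrix: it misses the order-one bound of \cite{hh} by a power of $\log n$.

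For the operator norm, the order of magnitude is known for every Gaussian variance profile \cite{bvh,lvy}. Bounded entries are harder, because comparison with Gaussian entries is no longer sharp; see \cite{ls,la} and the recent preprints \cite{fa,two}. They are also the basic case, since any symmetric law is reduced to them by conditioning on the moduli.

In this paper we find the order of the spectral radius for an arbitrary profile and a large class of laws, bounded ones included. We use two conditions, with a parameter $\kappa\ge1$. Throughout, $\omega$ denotes a uniform random point of the unit circle.

\begin{enumerate}
\item[(R)] \emph{Regular moments.} $\|Z_{ij}\|_{2p}\le\kappa\|Z_{ij}\|_p<\infty$ for all $i,j$ and all $p\ge2$.
\item[(S)] \emph{Smoothness.} Each $Z_{ij}$ has the law of $V+\eta\omega$ or of $V+\eta\re\omega$, where the pair $(V,\eta)$ is independent of $\omega$, $\eta\ge0$, and
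\[
\|Z_{ij}\|_p\le\kappa\|\eta\|_p\quad(p\ge2),\qquad \E\log_+\frac{\|Z_{ij}\|_2}{\eta}\le\kappa .
\]
\end{enumerate}
The laws may differ from entry to entry, and entries may vanish identically. Concrete examples are given in Section \ref{s:weibull}.

\begin{definition}\label{d:main}
Put $\phi_{ij}(t)=\sqrt t\,\|Z_{ij}\|_2$ for $0\le t\le1$ and $\phi_{ij}(t)=\|Z_{ij}\|_{2t}$ for $t\ge1$. For $L\ge0$ let
\[
R_L(Z)=\max\Big\{\rho\big((\phi_{ij}(t_{ij}))_{i,j}\big):\ t_{ij}\ge0,\ \sum_i\Big(\sum_jt_{ij}-1\Big)_+\le L\Big\}.
\]
Writing $Z_U$ for the principal submatrix indexed by $U\subset[n]$, with $R_L(Z_\emptyset)=0$, we set
\[
\Lambda(Z)=\max_{k\in\mathbb N}\ \min_{|U^c|<k}\ R_{\log k}(Z_U).
\]
\end{definition}

One may think of $t_{ij}$ as the price of giving the edge $(i,j)$ the positive weight $\phi_{ij}(t_{ij})$. Every row can spend one unit for free, and the rows share an extra budget $L$. An extra budget $\log k$ counts only if it remains useful after fewer than $k$ vertices are deleted. This max--min form is modelled on the formula proposed in \cite{ls} for the norm. The term $k=1$ equals $\sqrt{\rho(S)}$.

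In the next three statements, the entries of $Z$ are independent and centered, and $c,C>0$ depend only on $\kappa$.

\begin{theorem}\label{t:upper}
If \textup{(R)} holds, then $\PP(\rho(Z)\ge s)\le C\Lambda(Z)^2/s^2$ for all $s>0$.
\end{theorem}

\begin{theorem}\label{t:lower}
If \textup{(R)} and \textup{(S)} hold, then $\E\log_+\big(\Lambda(Z)/\rho(Z)\big)\le C$.
\end{theorem}

Together these give our main result.

\begin{corollary}\label{c:main}
If \textup{(R)} and \textup{(S)} hold, then
\[
c\,\Lambda(Z)\le\E\rho(Z)\le C\,\Lambda(Z),
\]
and $\rho(Z)=\Theta_{\mathsf p}(\Lambda(Z))$ along any sequence of such matrices with $\kappa$ fixed. Moreover, for every $L\ge1$,
\[
\PP\big(\rho(Z)>C(\Lambda(Z)+R_L(Z))\big)\le e^{-L}\le\PP\big(\rho(Z)\ge c(\Lambda(Z)+R_L(Z))\big).
\]
\end{corollary}

\subsection{Weibull and bounded weights}\label{s:weibull}

Let $Z=A\odot Y$, where $A=(a_{ij})$ is a deterministic real matrix and the $Y_{ij}$ are i.i.d.\ and centered. As in \cite{hh}, the weights have \emph{shape} $\alpha\in(0,\infty)$ if $\PP(|Y_{11}|\ge t)$ lies between two positive multiples of $e^{-t^\alpha}$ for $t>1$. Bounded weights have shape $\alpha=\infty$. We call the weights \emph{smooth} in either of the following cases:
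\begin{itemize}
\item $Y_{11}$ is real, and has a density which is piecewise monotone with finitely many pieces and belongs to $L^{1+\varepsilon}$ for some $\varepsilon>0$;
\item $Y_{11}$ is rotation invariant in $\mathbb C$, and $\E\log|Y_{11}|>-\infty$.
\end{itemize}
Let $\Lambda_\alpha(A)$ be the quantity of Definition \ref{d:main} computed with
\[
\phi_{ij}(t)=|a_{ij}|\sqrt t\quad(t\le1),\qquad \phi_{ij}(t)=|a_{ij}|\,t^{1/\alpha}\quad(t\ge1).
\]
For instance,
\begin{equation}\label{e:inf}
\Lambda_\infty(A)=\max_{k\in\mathbb N}\min_{|U^c|<k}\max\Big\{\rho(|A_U|\odot u):\ u\in[0,1]^{U\times U},\ \sum_i\Big(\sum_ju_{ij}^2-1\Big)_+\le\log k\Big\}.
\end{equation}

\begin{theorem}\label{t:weibull}
Suppose the weights are smooth and have shape $\alpha\in(0,\infty]$.
\begin{enumerate}
\item[(i)] For every $A$ we have $\E\rho(A\odot Y)\asymp\Lambda_\alpha(A)$, with constants depending only on the law of $Y_{11}$. Along any sequence of matrices $A$, $\rho(A\odot Y)=\Theta_{\mathsf p}(\Lambda_\alpha(A))$.
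\item[(ii)] Let $\alpha<\infty$, and let $A$ be the adjacency matrix of a digraph with $c_\ell$ directed cycles of length $\ell$. If $1\le\rho(A)\le\Delta$, then, with constants depending only on $\alpha$ and $\Delta$,
\[
\Lambda_\alpha(A)\asymp\max_{\ell:\,c_\ell\ge1}\Big(1+\frac{\log c_\ell}{\ell}\Big)^{1/\alpha}.
\]
For an arbitrary sequence of digraphs, $\rho(A\odot Y)=O_{\mathsf p}(1)$ if and only if $\max_\ell c_\ell^{1/\ell}$ stays bounded.
\end{enumerate}
\end{theorem}

The Erd\H{o}s--R\'enyi digraph of mean degree $d$ has $\E c_\ell\le d^\ell$, so that $\max_\ell c_\ell^{1/\ell}=O_{\mathsf p}(1)$. For these weights, part (ii) thus identifies the property of the graph behind the bound of \cite{hh}, and shows that the restriction $d<1$ is not needed.

\subsection{Entries without moment assumptions}

A real law is \emph{symmetric unimodal} if it is a mixture of uniform laws on intervals $[-a,a]$ with $a\ge0$. An atom at zero is allowed, so this class is closed under multiplication by independent Bernoulli variables. In the next theorem, $\Lambda_\infty(Z)$ is the random variable obtained by putting $A=Z$ in \eqref{e:inf}.

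\begin{theorem}\label{t:all}
Let $Z$ have independent entries, each of which is symmetric unimodal or rotation invariant. With universal constants,
\[
\PP\big(\rho(Z)>s\Lambda_\infty(Z)\big)\le\frac C{s^2}\quad(s>0),\qquad \E\log_+\frac{\Lambda_\infty(Z)}{\rho(Z)}\le C,
\]
and $c\,\E\Lambda_\infty(Z)\le\E\rho(Z)\le C\,\E\Lambda_\infty(Z)$.
\end{theorem}

\begin{remark}
Let $A$ consist of $N$ disjoint stars with $m$ leaves each, with edges in both directions. On one star the squared Perron root is the sum of the weights of the $2$-cycles. It follows that
\[
\Lambda_\infty(A)=\big(m\min\{m,1+\log N\}\big)^{1/4},\qquad \Lambda_2(A)=\big(m(1+\log N)\big)^{1/4}.
\]
Thus Gaussian comparison is not sharp for bounded weights. Nor is the answer the sum of $\sqrt{\rho(S)}$ and the largest Perron root of a subgraph with $\log n$ edges. When $\log N\asymp\sqrt m$, both terms are $O(m^{1/4})$, whereas $\Lambda_\infty(A)\asymp m^{3/8}$.
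\end{remark}

\begin{remark}
Theorem \ref{t:lower} is false without (S). Join each of $m$ cyclically ordered vertices to the next by two disjoint directed paths of length two, and use random signs as weights. Then $\Lambda(Z)\ge2^{1/4}$. With probability $1-2^{-m}$, one of the pairs of paths cancels and $Z$ is nilpotent. We prove no lower bound for discrete laws.
\end{remark}

The upper bound has two steps. The first is a bound on $\E|(Z^k)_{ij}|^2$ in terms of $R_{2k}(Z)$. This moment is a sum over pairs of walks, and an entropy argument replaces it by the square of a sum over single walks whose weights are chosen adaptively within the budget. The second step is a deterministic form of Gelfand's formula in which walks of length $k$ may avoid $e^{O(k)}$ vertices. It removes all dependence on $n$. For the lower bound we construct many almost independent return amplitudes $(Z_U^k)_{vv}$, and use random rotations to turn a large amplitude into a large eigenvalue.

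\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, $|A|$ for the matrix of moduli, $\|\cdot\|$ for the operator norm and $\one$ for the all-ones vector. The weight of a walk under a matrix is the product of the entries along it. A \emph{cycle} is a directed cycle without repeated vertices; loops count as cycles.

We write $a\asymp b$ if $cb\le a\le Cb$. We write $X_n=O_{\mathsf p}(f_n)$ if $\PP(X_n\le\psi_nf_n)\to1$ whenever $\psi_n\to\infty$, and $X_n=\Theta_{\mathsf p}(f_n)$ if also $\PP(X_n\ge f_n/\psi_n)\to1$. We set $\log_+(a/b)=0$ if $a=0$, and $\log_+(a/b)=\infty$ if $b=0<a$. Then
\begin{equation}\label{e:sub}
\log_+(a/b)\le\log_+(a/x)+\log_+(x/b)\qquad(a,b,x\ge0).
\end{equation}
In Sections 3 and 4, constants depend only on $\kappa$.

\subsection{Organization of paper}

Section 2 collects background material. Theorem \ref{t:upper} is proved in Section 3 and Theorem \ref{t:lower} in Section 4. The remaining statements are deduced in Section 5.

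\section{Backgrounds}

\subsection{Nonnegative matrices}

We use the following standard facts about a nonnegative matrix $M$. Its spectral radius is monotone in the entries, and $(M^k)_{vv}\le\rho(M)^k$. If $Mu\le ru$ for a positive vector $u$, then $\rho(M)\le r$. Such a vector exists for every $r>\rho(M)$.

The first lemma is a simple criterion of Koteck\'y--Preiss type \cite{kp}.

\begin{lemma}\label{l:cycles}
Let $M$ be nonnegative, and let $c_k(v)$ be the total weight of the cycles of length $k$ through $v$. Then $\rho(M)\le4\max_{v,k}c_k(v)^{1/k}$.
\end{lemma}

\begin{proof}
By scaling, it suffices to prove $\rho(M)\le1$ when $c_k(v)\le4^{-k}$ for all $v,k$. We show by induction on $|U|$ that $\sum_{l\ge0}(M_U^l)_{vv}\le2$ for $v\in U$. By loop erasure, a walk in $U$ from $v$ to its first return consists of a cycle through $v$, with a closed walk in $U\setminus\{v\}$ attached at each other vertex. These walks therefore have total weight at most $\sum_{k\ge1}4^{-k}2^{k-1}=1/2$. Summing over the number of returns completes the induction. Hence $\sum_l\tr M^l<\infty$, and $\rho(M)\le1$.
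\end{proof}

The next inequality goes back to Kingman \cite{ki} and to Friedland and Karlin \cite{fk}.

\begin{lemma}\label{l:fk}
Let $S$ be nonnegative and irreducible with $\rho(S)>0$. There is a probability vector $(\pi_{ij})$ supported on $\{s_{ij}>0\}$ such that, with $\pi_i=\sum_j\pi_{ij}$,
\[
\sum_i\pi_i\log\frac{(Bu)_i}{u_i}\ge\log\rho(S)+\sum_{i,j}\pi_{ij}\log\frac{b_{ij}}{s_{ij}}
\]
for every nonnegative matrix $B=(b_{ij})$ and every positive vector $u$. In particular, the right side is at most $\log\rho(B)$.
\end{lemma}

\begin{proof}
Let $x,y$ be left and right Perron vectors with $\sum_ix_iy_i=1$, and put $\pi_{ij}=x_is_{ij}y_j/\rho(S)$. Both marginals of $\pi$ equal $(x_iy_i)_i$. We have
\[
\frac{(Bu)_i}{u_i}\ge\rho(S)\sum_{j:\,s_{ij}>0}\frac{\pi_{ij}}{\pi_i}\cdot\frac{b_{ij}}{s_{ij}}\cdot\frac{u_j/y_j}{u_i/y_i}.
\]
Take logarithms, apply Jensen's inequality and average over $i$. The terms $\log(u_i/y_i)$ cancel because the marginals agree.
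\end{proof}

\subsection{Properties of $R_L$}

The quantity $R_L(Z_U)$ is nondecreasing in $L$ and in $U$. It is unchanged when $Z$ is conjugated by a positive diagonal matrix.

\begin{lemma}\label{l:R}
Assume \textup{(R)} and put $\beta=\log_2(2\kappa)$. The functions $\phi=\phi_{ij}$ are continuous and nondecreasing, and
\begin{align}
\phi(at)&\le(2a)^\beta\phi(t)&&(a\ge1,\ t\ge0),\label{e:phi}\\
R_{L'}(Z)&\le\Big(2\,\frac{1+L'}{1+L}\Big)^\beta R_L(Z)&&(L'\ge L\ge0).\label{e:R}
\end{align}
Moreover $R_0(Z)=\sqrt{\rho(S)}$.
\end{lemma}

\begin{proof}
Continuity and monotonicity are properties of $L^p$ norms. Condition (R) gives $\phi(2t)\le2\kappa\phi(t)$ for all $t$, and \eqref{e:phi} follows by iteration. If $(t_{ij})$ is admissible for the budget $L'$, then $(t_{ij}/a)$ with $a=(1+L')/(1+L)$ is admissible for $L$. This gives \eqref{e:R}.

If $Su\le r^2u$ with $u>0$, and $\sum_jt_{ij}\le1$, then $\sum_j\sqrt{s_{ij}t_{ij}u_j}\le r\sqrt{u_i}$. Hence $R_0(Z)\le\sqrt{\rho(S)}$. Conversely, let $\rho(S)>0$ and let $y\ge0$ be a Perron vector of $S$. Put $t_{ij}=s_{ij}y_j/(\rho(S)y_i)$ if $y_i>0$, and $t_{ij}=0$ otherwise. Then $(\sqrt{y_i})_i$ is an eigenvector of $(\phi_{ij}(t_{ij}))$ with eigenvalue $\sqrt{\rho(S)}$.
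\end{proof}

\subsection{Counting walks}

For an array $m=(m_{xy})$ of nonnegative integers indexed by the edges, write
\[
m_x=\sum_ym_{xy},\qquad|m|=\sum_xm_x,\qquad\mathcal M(m)=\frac{\prod_xm_x!}{\prod_em_e!},\qquad W(m)=\prod_e\E|Z_e|^{2m_e}.
\]
Fix a vertex $i$. We call $m\neq0$ a \emph{flow from $i$} if its support is connected as an undirected graph and contains $i$, and if its outdegree minus its indegree is $\one_{\{i\}}-\one_{\{j\}}$ for some $j$. The edge counts $m(\gamma)$ of a walk $\gamma$ starting at $i$ form such a flow. Let $N(m)$ be the number of walks from $i$ with edge counts $m$.

\begin{theorem}[BEST theorem \cite{best}; see {\cite[Lemma 2.1]{yh}}]\label{t:best}
Every flow $m$ from $i$ satisfies $N(m)\ge\prod_{x:\,m_x>0}(m_x-1)!\big/\prod_em_e!$. In particular $\mathcal M(m)\le2^{|m|}N(m)$.
\end{theorem}

\subsection{Random rotations}

The constants in this subsection are universal. Estimates of the following kind are classical; see \cite{ul}.

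\begin{lemma}\label{l:small}
If $\omega_1,\dots,\omega_n$ are independent copies of $\omega$ and $\sum_{j=0}^n|a_j|^2=1$, then
\[
\E\Big|a_0+\sum_{j\ge1}a_j\omega_j\Big|^{-1/4}\le C.
\]
\end{lemma}

\begin{proof}
The modulus has the law of $|\xi|$, where $\xi=\sum_{j\ge0}a_j\omega_j$ and $\omega_0$ is one more copy of $\omega$. The Bessel function satisfies $|J_0(x)|\le(1+cx^2)^{-1/4}$ for some $c>0$. So the characteristic function $\prod_jJ_0(|a_j|t)$ of $\re\xi$ is at most $(1+ct^2)^{-1/4}$ in modulus. Esseen's inequality \cite{es} gives
\[
\PP(|\xi|\le\varepsilon)\le C\varepsilon\int_{|t|\le1/\varepsilon}(1+ct^2)^{-1/4}\,dt\le C'\sqrt\varepsilon,
\]
which implies the claim.
\end{proof}

The next lemma is a quantitative form of the subharmonicity of $\log\rho$, which is due to Vesentini \cite{ve}.

\begin{lemma}\label{l:rot}
Let $M(\zeta)=M_0+\zeta M_1+\zeta^2M_2$ with deterministic $n\times n$ matrices $M_0,M_1,M_2$. For every $|w|\le2$,
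\[
\E\log_+\frac{\rho(M(w))}{\rho(M(\omega))}\le C.
\]
\end{lemma}

\begin{proof}
The polynomial $q(\zeta)=\tr M(\zeta)^k$ has degree at most $2k$. If $q\not\equiv0$, then $|q(w)/q(\omega)|\le\prod_a(1+3/|\omega-a|)$, where $a$ runs over the roots of $q$. Since $\sup_a\E\log(1+3/|\omega-a|)<\infty$ and $|q(\omega)|\le n\rho(M(\omega))^k$, we get
\[
\E\log_+\frac{(|\tr M(w)^k|/n)^{1/k}}{\rho(M(\omega))}\le C.
\]
Now $\limsup_k|\tr M(w)^k|^{1/k}=\rho(M(w))$. Apply Fatou's lemma along a subsequence attaining this limit.
\end{proof}

\section{Proof of Theorem \ref{t:upper}}

In this section $Z$ has independent centered entries satisfying (R).

\subsection{A potential for adaptive weights}

Fix an integer $k\ge1$ and $r>0$, and assume that
\begin{equation}\label{e:hyp}
\max_x\sum_ys_{xy}\le r^2,\qquad R_k(Z)\le r.
\end{equation}
Put $\theta=1/(2r)$. Call $T\in[1,\infty)^n$ \emph{admissible} if $\sum_x(T_x-1)\le k$. For such $T$, let $\mathcal F_T$ be the compact set of matrices $(\phi_{xy}(t_{xy}))$ with $\sum_yt_{xy}\le T_x$ for every $x$. Each $M\in\mathcal F_T$ has $\rho(\theta M)\le1/2$.

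\begin{lemma}\label{l:pot}
Assume \eqref{e:hyp} and put $D=2^{\beta+1}$. There are vectors $h^T\ge\one$, indexed by the admissible $T$, such that:
\begin{enumerate}
\item[(a)] $\theta Mh^T\le h^T$ for all $M\in\mathcal F_T$;
\item[(b)] $h^{\one}\le2\cdot\one$;
\item[(c)] if $T$ and $T'$ differ only at $x$, with $T_x=1$ and $T'_x=d\in\mathbb N$, then $h^{T'}\le D^dh^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $M\in\mathcal F_T$ put $h(M)=(I-\theta M)^{-1}\one$. Let $M^*$ maximize the sum of the coordinates of $h(M)$, and set $h^T=h(M^*)$. We use the policy improvement argument of dynamic programming \cite{ho}. Suppose $(Mh^T)_x>(M^*h^T)_x$ for some $M\in\mathcal F_T$ and some $x$. Replacing row $x$ of $M^*$ by that of $M$ gives $M'\in\mathcal F_T$, and
\[
h(M')-h^T=(I-\theta M')^{-1}\theta(M'-M^*)h^T
\]
is nonnegative and nonzero. This contradicts maximality. Hence $\one+\theta Mh^T\le h^T$ for all $M\in\mathcal F_T$. This proves (a), and by iteration it gives $h(M)\le h^T$.

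If $M\in\mathcal F_{\one}$, the row sums of $M$ are at most $r$ by the Cauchy--Schwarz inequality. This proves (b).

For (c), take $M'\in\mathcal F_{T'}$, and divide the prices $t_{xy}$ in row $x$ by $d$. This gives $M\in\mathcal F_T$. By \eqref{e:phi}, row $x$ of $M'$ is at most $(2d)^\beta$ times row $x$ of $M$. The number $h(M')_y$ is the total weight under $\theta M'$ of all walks from $y$. Walks avoiding $x$ have the same weight under $\theta M$. Cut every other walk at its first and last visits to $x$. The first piece does not use row $x$, and the last piece uses it at most once. The middle pieces have total weight $\sum_{l\ge0}((\theta M')^l)_{xx}\le2$. Therefore
\[
h(M')\le2(2d)^\beta h(M)\le D^dh^T.\qedhere
\]
\end{proof}

\subsection{Second moments of powers}

The following estimate is the core of the upper bound.

\begin{lemma}\label{l:entropy}
Assume \eqref{e:hyp}. For every vertex $i$,
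\[
\sum_{|m|=k}N(m)^2W(m)\le(C_1r)^{2k},
\]
where the sum is over flows from $i$.
\end{lemma}

\begin{proof}
Let $\gamma=(\gamma_0,\dots,\gamma_k)$ be a walk from $i$ with edge counts $m$. List the distinct vertices $x$ among $\gamma_0,\dots,\gamma_{k-1}$ in order of first appearance. The corresponding numbers $m_x$ form a composition of $k$, which we call the \emph{type} of $\gamma$. There are at most $2^k$ types. Let $N_\tau(m)$ count the walks of type $\tau$ with edge counts $m$. Since $N(m)^2\le2^k\sum_\tau N_\tau(m)^2$, it is enough to fix $\tau$ and prove
\[
\Sigma:=\sum_mN_\tau(m)^2W(m)\le(Cr)^{2k}.
\]
We may assume $\Sigma>0$. Once $\tau$ is fixed, the number $d_t:=m_{\gamma_t}$ is a function of $\gamma_0,\dots,\gamma_t$ for each $t<k$.

\emph{Step 1: from two walks to one.} Give the walks of type $\tau$ the probabilities
\[
\mathbf P(\gamma)=N_\tau(m(\gamma))\,W(m(\gamma))/\Sigma,
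\]
and write $\mathbf E$ for the expectation. We consider only walks, and initial segments, of positive probability. For $0\le t<k$ define
\begin{gather*}
p_t(y)=\mathbf P(\gamma_{t+1}=y\mid\gamma_0,\dots,\gamma_t),\qquad q_t(y)=\mathbf P(\gamma_{t+1}=y\mid m(\gamma),\gamma_0,\dots,\gamma_t),\\
u_t(y)=\min\{1,d_tp_t(y)\}.
\end{gather*}
When the argument is omitted, it is $y=\gamma_{t+1}$. We have $\prod_tp_t=\mathbf P(\gamma)$. Given its edge counts, the walk is uniform among $N_\tau(m)$ possibilities, so $\prod_tq_t=1/N_\tau(m(\gamma))$. Hence, for every $\gamma$,
\[
\Sigma=\frac{W(m(\gamma))}{\prod_tp_tq_t}=\Pi^2\prod_t\xi_t,\qquad\text{where}\quad\Pi=\sqrt{W(m(\gamma))}\prod_t\frac{\sqrt{u_t}}{p_t},\quad\xi_t=\frac{\max\{p_t,1/d_t\}}{q_t}.
\]
The support of $q_t$ has at most $d_t$ points. Therefore
\[
\mathbf E[\xi_t\mid m(\gamma),\gamma_0,\dots,\gamma_t]\le\sum_{y:\,q_t(y)>0}\big(p_t(y)+1/d_t\big)\le2.
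\]
Take logarithms in the identity for $\Sigma$, then expectations, and apply Jensen's inequality to each term. This gives
\begin{equation}\label{e:onewalk}
\Sigma\le2^k(\mathbf E\Pi)^2=2^k\Big(\sum_\gamma\sqrt{W(m(\gamma))}\prod_t\sqrt{u_t}\Big)^2.
\end{equation}

\emph{Step 2: the weights respect the budget.} We have $\sqrt{W(m)}=\prod_{e:\,m_e\ge1}\phi_e(m_e)^{m_e}$. By \eqref{e:phi},
\[
\phi(a)^a\le\prod_{l=1}^a(2a/l)^\beta\phi(l)\le(2e)^{\beta a}\prod_{l=1}^a\phi(l)\qquad(a\in\mathbb N).
\]
Also, for integers $\ell\ge0$ and $u\in[0,1]$,
\[
\phi(\ell+1)\sqrt u\le8^\beta\phi\big((\ell+u)/2\big).
\]
Indeed, for $\ell=0$ the left side is $\phi(u)$, and for $\ell\ge1$ we have $\ell+1\le2(\ell+u)$. Let $\ell_t(y)$ be the number of traversals of the edge $(\gamma_t,y)$ in the first $t$ steps, and put
\[
w_t(y)=\phi_{\gamma_ty}\big((\ell_t(y)+u_t(y))/2\big).
\]
The sum in \eqref{e:onewalk} is then at most $(16e)^{\beta k}\sum_\gamma\prod_tw_t(\gamma_{t+1})$. The vector $w_t$ depends only on $\gamma_0,\dots,\gamma_t$. Its total price is at most $d_t$, because $\sum_y\ell_t(y)\le d_t$ and $\sum_yu_t(y)\le d_t$.

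\emph{Step 3: summing over the walk.} Let $O_t=\{\gamma_0,\dots,\gamma_{t-1}\}$. Define $T^t_x=m_x$ for $x\in O_t$, and $T^t_x=1$ otherwise. This vector is admissible and depends only on $\gamma_0,\dots,\gamma_{t-1}$. Put
\[
\Psi_t=\sum_{\gamma_0,\dots,\gamma_t}\Big(\prod_{s<t}\theta w_s(\gamma_{s+1})\Big)\Big(\prod_{x\in O_t}D^{-m_x}\Big)h^{T^t}_{\gamma_t}.
\]
By Step 2, $w_t$ is row $\gamma_t$ of a matrix in $\mathcal F_{T^{t+1}}$. Lemma \ref{l:pot}(a) gives
\[
\sum_y\theta w_t(y)h^{T^{t+1}}_y\le h^{T^{t+1}}_{\gamma_t}.
\]
If $\gamma_t\in O_t$, then $T^{t+1}=T^t$. Otherwise $h^{T^{t+1}}\le D^{d_t}h^{T^t}$ by Lemma \ref{l:pot}(c). Thus $\Psi_{t+1}\le\Psi_t$, and $\Psi_k\le\Psi_0\le2$. Since $h^T\ge\one$ and $\sum_{x\in O_k}m_x=k$, we conclude that
\[
\sum_\gamma\prod_tw_t(\gamma_{t+1})\le2(2Dr)^k.\qedhere
\]
\end{proof}

To pass from flows to moments, we use the device of rounding odd multiplicities along cycles, which is due to Y.~Han \cite{yh}.

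\begin{lemma}\label{l:moment}
If $\max_x\sum_ys_{xy}\le r^2$ and $R_{2k}(Z)\le r$, then $\sum_j\E|(Z^k)_{ij}|^2\le(Cr)^{2k}$ for every $i$.
\end{lemma}

\begin{proof}
Expand the left side over pairs $(\gamma,\gamma')$ of walks of length $k$ from $i$ with a common endpoint, and put $\mu=m(\gamma)+m(\gamma')$. Since the entries are centered, only pairs with $\mu_e\ne1$ for all $e$ contribute. A pair is determined by the ordered list of exits from each vertex, read first along $\gamma$ and then along $\gamma'$. So at most $\mathcal M(\mu)$ pairs give the same $\mu$.

The edges with odd $\mu_e$ form an undirected multigraph with even degrees. Orient it so that all indegrees equal the outdegrees. On these edges put $m_e=(\mu_e+1)/2$ if the orientation agrees with $e$, and $m_e=(\mu_e-1)/2$ if not. On the other edges put $m_e=\mu_e/2$. Then $m$ and $m'=\mu-m$ are flows from $i$ with the same support as $\mu$. They satisfy $|m|+|m'|=2k$ and $|m_e-m'_e|\le1$. The support has at most $k$ edges, so a given flow occurs as $m$, or as $m'$, for at most $3^k$ values of $\mu$.

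By Theorem \ref{t:best} and the Cauchy--Schwarz inequality,
\[
\mathcal M(\mu)\le4^k\mathcal M(m)\mathcal M(m')\le16^kN(m)N(m'),\qquad\prod_e\E|Z_e|^{\mu_e}\le\sqrt{W(m)W(m')}.
\]
Put $g(m)=N(m)^2W(m)(C_1r)^{-2|m|}$. Lemma \ref{l:entropy} gives $\sum_{|m|\le2k}g(m)\le2k$. Hence the left side is at most
\[
16^k(C_1r)^{2k}\sum_\mu\frac{g(m)+g(m')}2\le2k\cdot48^k(C_1r)^{2k}.\qedhere
\]
\end{proof}

\subsection{A multiscale form of Gelfand's formula}

Put $b_j=2^{2^{j+2}}$ and $k_j=2^{j+5}$. Then $b_j\ge16$, $b_{j+1}=b_j^2$ and $2^{k_j}=b_j^8$.

\begin{lemma}\label{l:gelfand}
Let $\emptyset=B_0\subset B_1\subset\dots\subset B_J=B_{J+1}=[n]$, and let $P_j$ be the coordinate projection onto $B_j^c$. Let $X$ be a complex $n\times n$ matrix, and put $\Gamma^j_k=X(P_jX)^{k-1}$. If
\begin{equation}\label{e:good}
\|(\Gamma^j_k)_{B_{j+1}}\|\le b_j4^{-k}\qquad(0\le j\le J,\ 1\le k\le k_j),
\end{equation}
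then $\rho(X)<1$.
\end{lemma}

\begin{proof}
The hypothesis also holds for $zX$ when $|z|\le1$, so it suffices to show that $I-X$ is invertible. We prove by downward induction on $j$ that $I-P_jX$ is invertible, and that $\Gamma^j:=X(I-P_jX)^{-1}$ satisfies
\begin{equation}\label{e:ind}
\Big\|\Big(\Gamma^j-\sum_{k\le k_j}\Gamma^j_k\Big)_{B_j}\Big\|\le b_j^{-3}.
\end{equation}
For $j=J$ this holds because $P_J=0$. The case $j=0$ gives the lemma.

Assume the claim for $j+1$, and let $Q=P_j-P_{j+1}$, the projection onto $B_{j+1}\setminus B_j$. Consider the $B_{j+1}\times B_{j+1}$ matrices
\[
F=(\Gamma^{j+1})_{B_{j+1}},\qquad\hat F=\sum_{k\le k_{j+1}}(\Gamma^{j+1}_k)_{B_{j+1}},\qquad\hat H=\sum_{k\le k_j}(\Gamma^j_k)_{B_{j+1}}.
\]
Then $\|F-\hat F\|\le b_j^{-6}$ and $1+\|\hat H\|\le b_j$. Cutting a walk at its first interior vertex in $B_{j+1}\setminus B_j$ gives
\[
\Gamma^j_k=\Gamma^{j+1}_k+\sum_{l=1}^{k-1}\Gamma^{j+1}_lQ\,\Gamma^j_{k-l}.
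\]
So the terms of total degree at most $k_j$ cancel in $\hat F+\hat FQ\hat H-\hat H$. By \eqref{e:good}, the remaining terms have norm at most $\sum_{k>k_j}kb_j^34^{-k}\le b_j^{-5}$ in total. It follows that
\[
E:=F+FQ\hat H-\hat H\qquad\text{satisfies}\qquad\|E\|\le2b_j^{-5}.
\]
Since $(I-FQ)(I+\hat HQ)=I-EQ$, the matrix $I-FQ$ is invertible and its inverse has norm at most $2b_j$. As
\[
\det(I-P_jX)=\det(I-P_{j+1}X)\det(I-FQ),
\]
the matrix $I-P_jX$ is invertible too. By the resolvent identity, $H=(\Gamma^j)_{B_{j+1}}$ satisfies $H=F+FQH$. Therefore $(I-FQ)(H-\hat H)=E$, and $\|H-\hat H\|\le4b_j^{-4}\le b_j^{-3}$. Restricting to $B_j$ gives \eqref{e:ind}.
\end{proof}

\subsection{Completion of the proof}

Fix $r>\Lambda(Z)$. By scaling, it suffices to prove $\PP(\rho(Z)\ge1)\le Cr^2$. Since $r^2>\rho(S)$, there is a positive vector $u$ with $Su\le r^2u$. Replacing $Z_{xy}$ by $Z_{xy}\sqrt{u_y/u_x}$ changes neither $\rho(Z)$ nor $\Lambda(Z)$. We may thus assume that the row sums of $S$ are at most $r^2$.

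Take $J\ge1$ with $2^{2^J}>n$. For $1\le j\le J$ choose a set $A_j$ with $|A_j|<2^{2^j}$ and $R_{2^j\log2}(Z_{A_j^c})\le r$, taking $A_J=[n]$. Let $B_j=A_1\cup\dots\cup A_j$, $B_0=\emptyset$ and $B_{J+1}=[n]$. By \eqref{e:R} and $R_0(Z)\le r$,
\[
|B_{j+1}|\le b_j,\qquad R_{2k_j}(Z_{B_j^c})\le Cr\qquad(0\le j\le J).
\]

Define $\Gamma^j_k$ with $X=Z$. If $i\notin B_j$, row $i$ of $\Gamma^j_k$ is row $i$ of $(P_jZ)^k$. If $i\in B_j$, enlarge $P_jZ$ by a new vertex whose column is zero and whose row is row $i$ of $Z$. Row $i$ of $\Gamma^j_k$ is then given by the new row of the $k$th power. In both cases the matrix has independent entries, and all its cycles of nonzero weight lie in $B_j^c$. Its value of $R_L$ is therefore $R_L(Z_{B_j^c})$.

Lemma \ref{l:moment} now bounds the expected squared Hilbert--Schmidt norm of $(\Gamma^j_k)_{B_{j+1}}$ by $b_j(C_2r)^{2k}$ for $k\le k_j$. By Markov's inequality, \eqref{e:good} fails with probability at most
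\[
\sum_{j\ge0}b_j^{-1}\sum_{k\ge1}(4C_2r)^{2k}.
\]
If $8C_2r\le1$, this is at most $Cr^2$, and Lemma \ref{l:gelfand} finishes the proof. If $8C_2r>1$, the required bound is trivial. \qed

\section{Proof of Theorem \ref{t:lower}}

\subsection{Reduction to rotation invariant entries}

By (S) we may write
\[
Z_{ij}=V_{ij}+\tilde\eta_{ij}\omega_{ij}+\eta'_{ij}\overline{\omega_{ij}},
\]
where $(\tilde\eta,\eta')$ is $(\eta,0)$ or $(\eta/2,\eta/2)$. Let $\tilde Z=(\tilde\eta_{ij}\omega_{ij})$ and $Z'=(\eta'_{ij}\overline{\omega_{ij}})$. Multiplying all $\omega_{ij}$ by a common independent factor $\bar\omega$ preserves their joint law and the value of $\rho(\tilde Z)$. It turns $Z$ into $\bar\omega(\tilde Z+\omega V+\omega^2Z')$. Lemma \ref{l:rot} with $w=0$ gives
\[
\E\log_+\big(\rho(\tilde Z)/\rho(Z)\big)\le C.
\]
Since $\tilde\eta_{ij}=\E[Z_{ij}\overline{\omega_{ij}}\mid V_{ij},\eta_{ij}]$, we have $\|\tilde Z_{ij}\|_p\le\|Z_{ij}\|_p\le2\kappa\|\tilde Z_{ij}\|_p$ for $p\ge2$. In particular $\Lambda(Z)\le2\kappa\Lambda(\tilde Z)$. By \eqref{e:sub}, it suffices to treat $\tilde Z$.

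After replacing $\kappa$ by $2\kappa^2$, we may therefore assume for the rest of the section that the entries of $Z$ are rotation invariant, satisfy (R), and obey
\begin{equation}\label{e:log}
\E\log_+\big(\sqrt{s_{ij}}/|Z_{ij}|\big)\le\kappa.
\end{equation}
We also assume $R_0(Z)>0$, since otherwise $\Lambda(Z)=0$ by \eqref{e:R}.

\subsection{The term without extra budget}

\begin{lemma}\label{l:zero}
$\E\log_+\big(R_0(Z)/\rho(Z)\big)\le C$.
\end{lemma}

\begin{proof}
The spectra of $S$ and $Z$ are the unions of the spectra on the strongly connected components of $S$. So we may assume that $S$ is irreducible. Let $\pi$ be as in Lemma \ref{l:fk}.

Suppose first that the moduli are deterministic, so that $Z_{ij}=\sqrt{s_{ij}}\,\omega_{ij}$. We claim that, with a universal constant,
\begin{equation}\label{e:ball}
\PP(\rho(Z)\le1)\le C\rho(S)^{-1/8}.
\end{equation}
Let $Z^{(i)}$ be $Z$ with row $i$ replaced by zero. Fix $z$ with $|z|=1$. Almost surely $I-zZ$ and all $I-zZ^{(i)}$ are invertible, because their determinants are nonzero polynomials in the phases. Put $h=(I-zZ)^{-1}\one$. For a given $i$, let
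\[
a=(I-zZ^{(i)})^{-1}(\one-e_i),\qquad b=(I-zZ^{(i)})^{-1}e_i.
\]
These two vectors are independent of row $i$. From $(I-zZ^{(i)})h=\one-e_i+h_ie_i$ and $h_i=1+z(Zh)_i$ we obtain
\[
h=a+h_ib,\qquad h_if_i=1+z(Za)_i,\qquad\text{where}\quad f_i:=1-z(Zb)_i=\frac{\det(I-zZ)}{\det(I-zZ^{(i)})}.
\]
Write $\|x\|_i^2=\sum_js_{ij}|x_j|^2$, and set
\[
\xi_i=\frac{|1+z(Za)_i|}{(1+\|a\|_i^2)^{1/2}},\qquad\xi_i'=\frac{|f_i|}{(1+\|b\|_i^2)^{1/2}},\qquad\Xi_i=\frac1{\xi_i}+\frac1{\xi_i'}.
\]
Lemma \ref{l:small}, applied to row $i$, gives $\E\,\Xi_i^{1/4}\le C$. In particular $h_i\neq0$ almost surely, and
\[
\frac{\|h\|_i}{|h_i|}\le\frac{\|a\|_i}{|h_i|}+\|b\|_i\le|f_i|\,\Xi_i.
\]
Lemma \ref{l:fk} with $B=S$ and $u_i=|h_i|^2$ now yields
\[
\tfrac12\log\rho(S)\le\sum_i\pi_i\big(\log|f_i|+\log\Xi_i\big).
\]
By Fubini's theorem, almost surely this holds for almost every $z$. We integrate it against the uniform probability measure $dz$ on the circle. Jensen's formula gives $\int\log|\det(I-zZ^{(i)})|\,dz\ge0$, and it gives $\int\log|\det(I-zZ)|\,dz=0$ when $\rho(Z)\le1$. On that event, therefore, $\int\log|f_i|\,dz\le0$, and Jensen's inequality shows that
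\[
\rho(S)^{1/8}\le\sum_i\pi_i\int\Xi_i^{1/4}\,dz.
\]
The right side has bounded expectation, which proves \eqref{e:ball}. After scaling, \eqref{e:ball} reads $\PP(\rho(Z)\le\varepsilon\sqrt{\rho(S)})\le C\varepsilon^{1/4}$. This implies the lemma for deterministic moduli.

In general, let $B=(|Z_{ij}|^2)$. Conditioning on $B$ gives $\E\log_+(\sqrt{\rho(B)}/\rho(Z))\le C$. Lemma \ref{l:fk} and \eqref{e:log} give $\E\log_+\sqrt{\rho(S)/\rho(B)}\le\kappa$. We conclude by \eqref{e:sub}.
\end{proof}

\subsection{Return amplitudes}

The monomials $Z^m=\prod_eZ_e^{m_e}$ are orthogonal by rotation invariance, and $\|Z^m\|_2^2=W(m)$. The next lemma is a converse to Lemma \ref{l:entropy}.

\begin{lemma}\label{l:return}
Let $R=R_L(Z)>0$, and suppose $R\ge4(2e)^\beta R_0(Z)$. Then there are a vertex $v$ and an integer $k\ge1$ with $L\le k\le2L$ such that $\|(Z^k)_{vv}\|_2\ge(cR)^k$.
\end{lemma}

\begin{proof}
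Let $M=(\phi_{xy}(t_{xy}))$ attain $R$, and put $T_x=\max\{1,\sum_yt_{xy}\}$. Then $\prod_xT_x\le e^L$. The matrix $M^0=(\phi_{xy}(t_{xy}/T_x))$ satisfies $\rho(M^0)\le R_0(Z)$ and $M_{xy}\le(2T_x)^\beta M^0_{xy}$. By Lemma \ref{l:cycles} there are $v$ and $l$ with
\[
(R/4)^l\le c_l(v)\le e^{\beta L}\big(2^\beta R_0(Z)\big)^l.
\]
The second inequality holds because a cycle uses each row at most once. The hypothesis on $R$ now forces $l\le L$. Let $k$ be a multiple of $l$ in $[L,2L]$. Then $(M^k)_{vv}\ge(R/4)^k$.

In what follows, $m$ runs over the edge counts of closed walks of length $k$ at $v$ with $W(m)>0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{e:cs}
(R/4)^{2k}\le\Big(\sum_mN(m)\prod_eM_e^{m_e}\Big)^2\le\|(Z^k)_{vv}\|_2^2\ \sum_m\prod_{e:\,m_e\ge1}\Big(\frac{\phi_e(t_e)}{\phi_e(m_e)}\Big)^{2m_e}.
\end{equation}
The factor indexed by $e$ is at most $t_e$ if $t_e\le1$. If $t_e\ge1$, it is at most $4^{\beta m_e}e^{2\beta t_e}$ by \eqref{e:phi}. The walk has at most $k$ vertices, so the total price of all edges leaving them is at most $k+L\le2k$. Each support carries at most $2^k$ arrays $m$. Hence the last sum in \eqref{e:cs} is at most $C^k\sum_G\prod_{e\in G}t_e$, where $G$ runs over the possible supports.

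Declare each edge $e$ open with probability $t_e/(1+t_e)$, independently. Let $V(G)$ be the vertex set of $G$. The set of open edges reachable from $v$ equals $G$ with probability
\[
\prod_{e\in G}t_e\prod_{x\in V(G)}\prod_y(1+t_{xy})^{-1}\ge e^{-2k}\prod_{e\in G}t_e.
\]
These events are disjoint, so $\sum_G\prod_{e\in G}t_e\le e^{2k}$. Substituting into \eqref{e:cs} proves the lemma.
\end{proof}

Fix $L\geq1$. A \emph{normalized amplitude in $U$} is a random variable
\[
P=\frac{(Z_U^k)_{vv}}{\|(Z_U^k)_{vv}\|_2},\qquad v\in U,\quad 1\le k\le2L,
\]
with nonzero denominator. We can write $P=\sum_ma(m)\chi_m$, where $\chi_m=Z^m/\|Z^m\|_2$, $a(m)\ge0$ and $\sum_ma(m)^2=1$. The \emph{influence} of a vertex $x$ on $P$ is the sum of $a(m)^2$ over those $m$ with $m_x>0$. The influences add up to at most $2L$, and $v$ has influence one.

\begin{lemma}\label{l:cov}
Put $K=(4\kappa^4)^{2L}$. Let $P,P'$ be normalized amplitudes in $U,U'$. Then $\E|P|^4\le K$. If every vertex of $U'$ has influence at most $\delta$ on $P$, then $\E|P|^2|P'|^2\le1+2L\delta K$.
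\end{lemma}

\begin{proof}
Let $a'$ denote the coefficients of $P'$. By rotation invariance,
\[
\E|P|^2|P'|^2=\sum_{m_1+m_1'=m_2+m_2'}a(m_1)a'(m_1')a(m_2)a'(m_2')\,\E\big[\chi_{m_1}\chi_{m_1'}\overline{\chi_{m_2}\chi_{m_2'}}\big].
\]
Condition (R) gives $\|\chi_m\|_4\le\kappa^{|m|}$, so each expectation is at most $\kappa^{8L}$. Each pair $(m_1,m_1')$ is matched with at most $2^{4L}$ pairs $(m_2,m_2')$. Moreover
\[
a(m_1)a'(m_1')a(m_2)a'(m_2')\le\tfrac12\big(a(m_1)^2a'(m_1')^2+a(m_2)^2a'(m_2')^2\big).
\]
Taking $P'=P$ gives the first claim.

Suppose $m_1$ and $m_1'$ have no common vertex. The array $m_2$ is connected, contains the base vertex of $P$, and has $|m_2|=|m_1|$. Hence $m_2=m_1$ and $m_2'=m_1'$, and the expectation equals one. The same holds if $m_2$ and $m_2'$ have no common vertex. These terms contribute at most $1$ in total. In every other term both pairs intersect, so by the estimates above the other terms contribute at most
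\[
K\sum_{m'}a'(m')^2\sum_{m\text{ meets }m'}a(m)^2\le K\cdot2L\delta.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

Write $\Lambda=\Lambda(Z)$, and let $k_*$ attain the maximum in Definition \ref{d:main}. Put
\[
L=\Big\lfloor\frac{\log k_*}{12\log(4\kappa^4)}\Big\rfloor,\qquad K=(4\kappa^4)^{2L},
\]
so that $K^6\le k_*$ and $2L\le K$. By \eqref{e:R},
\begin{equation}\label{e:robust}
R_L(Z_U)\ge c_1\Lambda\qquad\text{whenever }|U^c|<k_*.
\end{equation}
If $c_1\Lambda<4(2e)^\beta R_0(Z)$, the theorem follows from Lemma \ref{l:zero}. Assume the opposite. Then $L\ge1$, and Lemma \ref{l:return} applies to every $Z_U$ in \eqref{e:robust}.

\emph{Step 1: a large amplitude.} Let $J=\lceil K^2\rceil$ and $U_1=[n]$. Given $U_j$, use Lemma \ref{l:return} to choose $v_j\in U_j$ and $l_j\le2L$ with
\[
\|(Z_{U_j}^{l_j})_{v_jv_j}\|_2\ge(c_2\Lambda)^{l_j}.
\]
Let $P_j$ be the corresponding normalized amplitude. Obtain $U_{j+1}$ from $U_j$ by deleting all vertices of influence greater than $K^{-3}$ on $P_j$. This deletes $v_j$, and at most $2LK^3\le K^4$ vertices in all. Since $(J-1)K^4<K^6\le k_*$, the construction can be continued up to $j=J$. All these choices are deterministic.

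By Lemma \ref{l:cov}, the average $J^{-1}\sum_j|P_j|^2$ has mean $1$ and variance at most $K/J+1/K\le2/K$. By Chebyshev's inequality,
\begin{equation}\label{e:cheb}
\PP\big(\max_j|P_j|<1/2\big)\le4/K.
\end{equation}

\emph{Step 2: a large eigenvalue of a modified submatrix.} Let $M_j(w)$ be $Z_{U_j}$ with row $v_j$ multiplied by $w$, and put $r_j=\max_{|w|\le2}\rho(M_j(w))$. Suppose $|z|r_j<1$. The function $w\mapsto\det(I-zM_j(w))$ is affine and has no zero in $|w|\le2$. It therefore equals $\det(I-zM_j(0))(1-wf)$ for some $|f|<1/2$. By Cramer's rule,
\[
\big|(I-zZ_{U_j})^{-1}_{v_jv_j}\big|=|1-f|^{-1}\le2.
\]
Cauchy's estimate gives $|(Z_{U_j}^l)_{v_jv_j}|\le2r_j^l$ for all $l\ge1$. Thus $|P_j|\ge1/2$ implies $r_j\ge c_2\Lambda/4$. Let $\tau$ be the largest $j\le J$ with $r_j\ge c_2\Lambda/4$, and let $\tau=0$ if there is none. By \eqref{e:cheb}, $\PP(\tau=0)\le4/K$.

\emph{Step 3: return to $Z$.} Fix $j\ge1$. Multiplying row $v_j$ by an independent $\omega$ preserves the law of $Z$. It does not change $r_j$, and it does not change $r_l$ for $l>j$, because $v_j\notin U_l$. So it preserves the event $\{\tau=j\}$. Lemma \ref{l:rot}, applied given $Z$ at a point $w$ attaining $r_j$, shows that
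\[
\E\Big[\log_+\frac{r_j}{\rho(Z_{U_j})};\ \tau=j\Big]\le C\,\PP(\tau=j).
\]
Multiplying all entries outside $U_j\times U_j$ by $\omega$ also preserves the law of $Z$ and the event $\{\tau=j\}$. Lemma \ref{l:rot} with $w=0$ shows that
\[
\E\Big[\log_+\frac{\rho(Z_{U_j})}{\rho(Z)};\ \tau=j\Big]\le C\,\PP(\tau=j).
\]
Summing over $j$ and using \eqref{e:sub} gives $\E[\log_+(\Lambda/\rho(Z));\tau\ge1]\le C$.

Finally, \eqref{e:R} gives $\Lambda\le R_{\log k_*}(Z)\le(CL)^\beta R_0(Z)$. By Lemma \ref{l:zero} and $K\ge16^L$,
\[
\E\Big[\log_+\frac\Lambda{\rho(Z)};\ \tau=0\Big]\le\frac{4\beta\log(CL)}K+\E\log_+\frac{R_0(Z)}{\rho(Z)}\le C'.
\]
This completes the proof. \qed

\section{Proof of Corollary \ref{c:main} and Theorems \ref{t:weibull} and \ref{t:all}}

\subsection{Proof of Corollary \ref{c:main}}

Integrating Theorem \ref{t:upper} gives $\E\rho(Z)\le C\Lambda(Z)$. Theorem \ref{t:lower} gives
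\[
\PP\big(\rho(Z)<\varepsilon\Lambda(Z)\big)\le C/\log(1/\varepsilon)\qquad(0<\varepsilon<1).
\]
This proves the lower bound on the mean and, with Theorem \ref{t:upper}, the statement in probability.

For the tail bounds, let $Z^{\oplus N}$ be the direct sum of $N$ independent copies of $Z$. We claim that
\begin{equation}\label{e:sum}
\Lambda(Z^{\oplus N})\asymp\Lambda(Z)+R_{\log N}(Z).
\end{equation}
The value of $R_L$ on a direct sum is its maximum over the summands. Hence $\Lambda(Z^{\oplus N})\ge\Lambda(Z)$. Deleting fewer than $N$ vertices leaves one copy intact, so also $\Lambda(Z^{\oplus N})\ge R_{\log N}(Z)$. For the other direction, consider the term $k$ in Definition \ref{d:main}. If $k\le N^2$, delete nothing and use \eqref{e:R}. If $k>N^2$, put $k'=\lceil k/N\rceil\ge\sqrt k$. Delete from each copy the set of fewer than $k'$ vertices which is optimal for $Z$. This removes fewer than $k$ vertices, and by \eqref{e:R} it leaves $R_{\log k}\le C\Lambda(Z)$. This proves \eqref{e:sum}.

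The spectral radius of $Z^{\oplus N}$ is the maximum of $N$ independent copies of $\rho(Z)$. By Theorems \ref{t:upper} and \ref{t:lower}, it lies between $c\Lambda(Z^{\oplus N})$ and $C\Lambda(Z^{\oplus N})$ with probability at least $1/2$. Therefore
\[
\PP\big(\rho(Z)>C\Lambda(Z^{\oplus N})\big)\le\frac1N,\qquad\PP\big(\rho(Z)\ge c\Lambda(Z^{\oplus N})\big)\ge\frac1{2N}.
\]
Take $N=\lceil e^L\rceil$ in the first bound and $N=\lfloor e^L/2\rfloor$ in the second, and use \eqref{e:sum} and \eqref{e:R}. \qed

\subsection{Proof of Theorem \ref{t:weibull}}

(i) Write $\xi=Y_{11}$. Then $\|\xi\|_p\asymp p^{1/\alpha}$ for $p\ge2$. So (R) holds and $\Lambda(A\odot Y)\asymp\Lambda_\alpha(A)$. Condition (S) is invariant under multiplication by real constants, so it remains to check it for $\xi$. In the rotation invariant case, take $V=0$ and $\eta=|\xi|$.

In the real case, let $f$ be the density, with $q$ monotone pieces whose finite endpoints lie in $[-t_0,t_0]$. Given $\xi$, choose $s$ uniformly in $(0,f(\xi))$, and let $I$ be the component of $\{f>s\}$ containing $\xi$. Given $I$, the variable $\xi$ is uniform on $I$. By Archimedes' theorem, a uniform variable on $[-1,1]$ has the law of $\varrho\re\omega$, where $\varrho\omega$ is the projection to the plane of a uniform point of the unit sphere in $\mathbb R^3$. Thus $\xi$ has the law of $V+\eta\re\omega$, where $V$ is the midpoint of $I$ and $\eta=\varrho|I|/2$.

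Since $f$ decreases away from $[-t_0,t_0]$, we have $|\xi|\le t_0+|I|$. It follows that $\|\xi\|_p\le C\|\eta\|_p$ for all $p\ge2$. Each level set has at most $q$ components of positive length, so
\[
\PP(|I|\le\delta)\le q\delta\cdot\delta^{-1/2}+\PP\big(f(\xi)>\delta^{-1/2}\big)\le q\delta^{1/2}+\delta^{\varepsilon/2}\int f^{1+\varepsilon}.
\]
Hence $\E\log_+(1/\eta)<\infty$, and (S) holds. Corollary \ref{c:main} gives (i).

(ii) Put $\lambda=1+\max_{\ell:\,c_\ell\ge1}\ell^{-1}\log c_\ell$. Each vertex lies on at most $\Delta^\ell$ cycles of length $\ell$.

For the lower bound, let $\ell$ attain the maximum and put $k=\lceil c_\ell\Delta^{-\ell}\rceil$. After fewer than $k$ vertices are deleted, some cycle of length $\ell$ survives. Give each of its edges the price $1+\ell^{-1}\log k$. This shows that
\[
\Lambda_\alpha(A)^\alpha\ge1+\ell^{-1}\log k\ge\max\{1,\lambda-\log\Delta\}\ge\lambda/(1+\log\Delta).
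\]

For the upper bound, fix $k$ and put $L=\log k$. Delete one vertex from each cycle of length at most $L/(2\lambda)$. Since $c_\ell\le e^{\lambda\ell}$ and $\lambda\ge1$, fewer than $k$ vertices are deleted. Take admissible prices on the remaining graph, and put $T_x=\max\{1,\sum_yt_{xy}\}$. A remaining cycle $\sigma$ of length $\ell$ has weight at most
\[
\prod_{x\in\sigma}T_x^{1/\alpha}\le(1+L/\ell)^{\ell/\alpha}\le(3\lambda)^{\ell/\alpha}.
\]
Lemma \ref{l:cycles} gives $\Lambda_\alpha(A)\le4\Delta(3\lambda)^{1/\alpha}$.

Now consider a sequence of digraphs. We may discard the acyclic ones, for which all quantities vanish. By (i), $\rho(A\odot Y)=O_{\mathsf p}(1)$ if and only if $\Lambda_\alpha(A)$ is bounded. If $\Lambda_\alpha(A)$ is bounded, then so is $\rho(A)\le\Lambda_\alpha(A)^2$. If $\max_\ell c_\ell^{1/\ell}$ is bounded, then so is $\rho(A)$, by Lemma \ref{l:cycles}. In either case the estimate just proved applies with a fixed $\Delta$, and the equivalence follows. \qed

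\subsection{Proof of Theorem \ref{t:all}}

Given $|Z|$, the entries are independent and centered and have constant modulus. They satisfy (R) with $\kappa=1$, and Definition \ref{d:main} gives exactly $\Lambda_\infty(Z)$. Theorem \ref{t:upper}, applied conditionally, yields the tail bound and the upper bound on the mean.

For the lower bounds, Archimedes' theorem lets us write each entry as $\eta_{ij}\omega_{ij}$ or $\eta_{ij}\re\omega_{ij}$, with $\eta_{ij}\ge|Z_{ij}|$ and all $\eta_{ij},\omega_{ij}$ independent. Given $\eta=(\eta_{ij})$, conditions (R) and (S) hold with $\kappa=2$, and the quantity of Definition \ref{d:main} is at least $\Lambda_\infty(\eta)/\sqrt2$. Theorem \ref{t:lower} and Corollary \ref{c:main} give
\[
\E\Big[\log_+\frac{\Lambda_\infty(\eta)}{\rho(Z)}\,\Big|\,\eta\Big]\le C,\qquad\E[\rho(Z)\mid\eta]\ge c\Lambda_\infty(\eta).
\]
Since $\Lambda_\infty(\eta)\ge\Lambda_\infty(Z)$, the proof is complete. \qed

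\end{document}
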